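\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}

\title{A Simpler Proof that Switch-Lists Have\\ No Efficient Disjunction or Conjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A simpler proof is given of Mengel's theorem that disjoining or conjoining two switch-lists with different variable orders can increase their size exponentially, even if both depend on the same variables. The proof uses the exclusive or of two conjunctions on disjoint variables: in every order, all models of one of the conjunctions are switches.
\end{abstract}

\section{Introduction}

A \emph{switch-list}~\cite{CepekH17} compresses the lexicographically ordered truth table of a Boolean function by keeping only the first value and the rows at which the value changes. Like the related interval representations~\cite{SchieberGZ05}, it is small whenever the table consists of a few long runs.

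Chrom\'{y} and \v{C}epek~\cite{CepekC20} placed switch-lists in the knowledge compilation map of Darwiche and Marquis~\cite{DarwicheM02}. Their work left open whether two switch-lists, each with its own variable order, can be disjoined or conjoined in polynomial time. Mengel~\cite{Mengel22} answered both questions negatively. He takes two conjunctions on disjoint halves of the variables and adds the all-zero assignment to each as a model, so that both functions depend on all variables. For the lower bound, he extends each assignment to one half in two ways and compares the order of the extensions with the order induced on that half. After dealing with the all-zero and all-one assignments, he obtains a long sequence on which the disjunction alternates, and he infers a switch between any two successive members.

This note proves the same theorem by naming the switches directly. Three ideas are taken from~\cite{Mengel22}: starting from two conjunctions, flipping the least significant variable, and passing from disjunction to conjunction by negation. The simplification comes from two changes. First, assignments that differ only in the least significant variable are \emph{adjacent} rows of the table. Hence each switch can be checked on its own, and no induced order or alternating sequence is needed. (In effect, one counts the influence of that variable in the sense of Ben-Or and Linial~\cite{BenOrL85}.) Second, the inputs are chosen so that their disjunction is the \emph{exclusive} or of the two conjunctions. As with the parity function, a change in one argument then cannot be masked by the other, so there are no exceptional assignments. The lower bound takes four sentences, and a short remark recovers the numerical bound of~\cite{Mengel22} as well.

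\section{Preliminaries}

Consider a Boolean function $f$ in $n$ variables. An \emph{order} ranks the variables from most to least significant. Given an order, every assignment is read as an $n$-bit binary number, called its \emph{row}. A row $b\geq 1$ is a \emph{switch} of $f$ if $f(b)\neq f(b-1)$. The \emph{switch-list} of $f$ for this order records $f(0)$ and all switches, and its \emph{size} is the number of switches multiplied by $n$. Recording the order as well takes $O(n\log n)$ further bits, which affects nothing below. The function $f$ \emph{depends} on a variable if flipping that variable changes the value of $f$ on some assignment.

In the terminology of~\cite{DarwicheM02}, \emph{bounded disjunction} asks for a polynomial-time algorithm that turns switch-lists of $f_1$ and $f_2$ into a switch-list of $f_1\lor f_2$. \emph{Bounded conjunction} asks the same for $f_1\land f_2$. The two inputs may have different orders, and the algorithm is free to choose the order of its output.

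\section{The Proof}

For $m\geq 1$, consider the following functions in $n=2m$ variables:
\[
p := x_1\land\dots\land x_m,\qquad
q := y_1\land\dots\land y_m,
\]
\[
f_1 := p\land\neg q,\qquad
f_2 := q\land\neg p.
\]
Then $f_1\lor f_2$ is the exclusive or $p\oplus q$.

\begin{observation}\label{obs}
Each of $f_1$ and $f_2$ has a switch-list with two switches and depends on all $n$ variables.
\end{observation}
\begin{proof}
By symmetry, consider only $f_1$. Make the $x_i$ the $m$ most significant variables. Then $p$ holds exactly on the last $2^m$ rows, and among these $q$ holds only on the very last. So the table of $f_1$ reads $0\cdots0\,1\cdots1\,0$. As for dependence, flipping any $x_i$ in a model of $f_1$ changes the value, and so does flipping any $y_i$ in the all-one assignment.
\end{proof}

\begin{proposition}\label{prop}
In every order, $p\oplus q$ has at least $2^m$ switches.
\end{proposition}
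\begin{proof}
By symmetry, assume that the least significant variable is some $x_i$. Every model $b$ of $p$ has $x_i=1$, so row $b-1$ is obtained from it by just setting $x_i$ to $0$. This changes $p$ but not $q$, and hence it changes $p\oplus q$. Thus all $2^m$ models of $p$ are switches.
\end{proof}

Together, these two statements give the result of~\cite{Mengel22}.

\begin{theorem}
Bounded disjunction and bounded conjunction both fail for switch-lists, even if the two input functions are required to depend on the same variables.
\end{theorem}
\begin{proof}
By Observation~\ref{obs}, the functions $f_1$ and $f_2$ depend on the same variables and have switch-lists of size $2n$. By Proposition~\ref{prop}, every switch-list of $f_1\lor f_2$ has size at least $n2^{n/2}$, so none can be written in polynomial time. Negating a function changes neither its switches nor the variables it depends on. The same argument therefore applies to the inputs $\neg f_1$ and $\neg f_2$, whose conjunction is $\neg(f_1\lor f_2)$.
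\end{proof}

\paragraph*{Remark.} The theorem does not need a better constant, but one is readily available. All but one of the $2^m$ switches found in the proof of Proposition~\ref{prop} have $q=0$, so at these $p\oplus q$ rises from $0$ to $1$. Rises and falls alternate and the last row has value $0$, so every rise is followed by its own fall. Hence every order gives at least $2(2^m-1)=2^{n/2+1}-2$ switches. The bound in~\cite{Mengel22}, also for inputs with two switches, is $2^{n/2+1}-3$.

\section{Conclusion}

The failure of bounded disjunction and conjunction for switch-lists can be seen by comparing adjacent rows of a truth table: any switch-list of $p\oplus q$ has to spell out all models of $p$ or all models of $q$.

Since $f_1$ and $f_2$ have no common model, restricting disjunction to mutually exclusive inputs does not avoid the blow-up. Restricting it to inputs with a common order does, because in that order every switch of the disjunction is a switch of one of the inputs.

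\end{document}
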